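# MOMENT CONDITIONS FOR POINTWISE CONSISTENCY OF FOURIER AND HERMITE SERIES REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

## Summary

We study the Fourier and Hermite series estimates of $m(x)=\mathrm E\{Y|X=x\}$ due to Greblicki and Pawlak, under their assumptions: $X$ has a density $f$; $f,mf\in L_p$ for some $p>1$; and the cut-off frequency satisfies $\nu_n\to\infty$, $\nu_n/n\to0$. Their assertion that $\mathrm E|Y|<\infty$ gives convergence in probability at almost every point is false for every such sequence $\nu_n$. It becomes true for every such sequence under an $L\log L\log\log\log L$ moment.

For moment classes with a log-concave weight of subexponential growth, we find necessary and sufficient conditions on $\nu_n$ for almost complete convergence and, when $\nu_n$ is nondecreasing, for almost sure convergence. For nondecreasing $\nu_n\asymp n^\alpha$, $0<\alpha<1$, the exact moment conditions are $\mathrm E|Y|^{(2-\alpha)/(1-\alpha)}<\infty$ and $\mathrm E|Y|\log^+|Y|<\infty$, respectively. If $f$ and $mf$ have smoothness $s$ and $\mathrm EY^2<\infty$, a suitable $\nu_n$ improves the rate in probability from $n^{-(2s-1)/4s}$ to $n^{-s/(2s+1)}$ at almost every point.

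*Key words and phrases:* Regression function, Fourier series, Hermite series, pointwise consistency, moment condition.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$, where $\mathrm E|Y|<\infty$ and $X$ has a density $f$. Put $g=mf$. Greblicki and Pawlak [6] estimate $m$ by $\hat m=\hat g/\hat f$, where
$$\hat g(x)=n^{-1}\sum_{j=1}^nY_j\varphi_n(x,X_j),\qquad \hat f(x)=n^{-1}\sum_{j=1}^n\varphi_n(x,X_j),$$
and $\varphi_n$ is the trigonometric or Hermite projection kernel of order $N=N(n)$. Set $\nu=\nu_n=N+1/2$ in the first case and $\nu=(2N+1)^{1/2}$ in the second, and let $\lambda=\lambda_n=n/\nu_n$. As in [6], we assume throughout that
$$f,g\in L_p\ \text{ for some }p>1,\qquad \nu_n\to\infty,\qquad\lambda_n\to\infty. \tag{1}$$
Without loss of generality $N\ge4$, so $\nu\ge3$.

We call $\hat m$ *weakly*, *strongly* or *completely consistent* if, at almost every $x$ with $f(x)>0$, it converges to $m(x)$ in probability, almost surely or almost completely. The last means that $\sum_n\mathrm P\{|\hat m(x)-m(x)|>\varepsilon\}<\infty$ for all $\varepsilon>0$.

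Theorems 1 and 5 of [6] assert weak consistency under (1) alone. The corresponding statement for kernel estimates is true, see Devroye [3] and Greblicki, Krzyżak and Pawlak [5]. However, the truncation in [6] needs a bound on integrals against the modulus of the Dirichlet kernel that is uniform in $N$, and no such bound holds. We show that both theorems are false, and we prove corrected versions.

Theorems 2 and 6 of [6] give complete consistency for bounded $Y$. Our main result, Theorem 3, contains them and gives necessary and sufficient conditions for unbounded $Y$. For $\nu_n\asymp n^\alpha$, $0<\alpha<1$, the sharp conditions are as follows; Corollary 1 gives the precise statement.

| Consistency | Orders $N(n)$ | Finite moment required |
|---|---|---|
| weak | powers of two | $\mathrm E\lvert Y\rvert\log^+\log^+\lvert Y\rvert$ |
| strong | nondecreasing | $\mathrm E\lvert Y\rvert\log^+\lvert Y\rvert$ |
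| complete | no further restriction | $\mathrm E\lvert Y\rvert^{(2-\alpha)/(1-\alpha)}$ |

We know of no earlier necessary moment conditions for these estimates. We also improve the rates in Theorems 3, 4, 7 and 8 of [6] at almost every point, with no additional smoothness. The form of the improved rates is familiar. The exponent is that of Stone [19], and laws of the iterated logarithm for series estimates were given by Hall [7] for densities and by Härdle [8] for regression.

Several ideas come from Fourier analysis. Lemma 1 is a variant, with a random truncation radius, of the exponential estimate of Hunt [11]. Its use follows the theorem of Oskolkov [16] that the $k$th term of any subsequence of Fourier sums is $o(\log k)$ almost everywhere. In Theorem 1(b) we add weak type estimates as Stein and Weiss [18] do. The counterexample uses Riesz products in the manner of the classical constructions of divergent subsequences of Fourier sums, for which see Konyagin [13].

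## 2. Trigonometric series estimate

Let $X$ take values in $Q=[-\pi,\pi]$, and let $\varphi_n(x,y)=\sin\nu(x-y)/[2\pi\sin((x-y)/2)]$. Write $S_v(t)=\sin(vt)/(\pi t)$. For each $|x|<\pi$,
$$\begin{gathered}\varphi_n(x,y)=w(x,y)S_\nu(x-y)+r_n(x,y),\\ 1\le w(x,y)\le1+c(x)\min(1,|x-y|),\qquad \sup_y|r_n(x,y)|\to0,\end{gathered} \tag{2}$$
with $w=(x-y)/[2\sin((x-y)/2)]$ and $r_n=0$. Constants $C$, $C_a$, $c(x)$ do not depend on $n$ and may change from line to line. By the Carleson–Hunt theorem [2], [10], the Fourier series of a function in $L_p$, $p>1$, converges to it almost everywhere. Hence
$$\mathrm E\hat g(x)\to g(x),\qquad \mathrm E\hat f(x)\to f(x)\qquad\text{a.e.} \tag{3}$$
The theorems of Section 3 use only (2) and (3). We keep $r_n$ so that they carry over to the Hermite series.

Let $\tilde g_n$ be $\hat g$ with $\varphi_n$ replaced by $wS_\nu$. Then $|\hat g-\tilde g_n|\le\sup_y|r_n|\cdot n^{-1}\sum|Y_j|$. This tends to zero in mean and almost surely. If $\mathrm EY^2<\infty$, it does so almost completely, by the theorem of Hsu and Robbins [9]. Since $\hat f$ is the case $Y=1$, consistency follows once $\tilde g_n-\mathrm E\tilde g_n\to0$ is proved in the relevant mode.

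Put $T=x-X$. For an integrable function $U\ge0$ of $(X,Y)$, let
$$A_h[U](x)=(2h)^{-1}\mathrm E\{U;|T|\le h\},\qquad M[U]=\sup_{h>0}A_h[U].$$
Thus $M[U]$ is the Hardy–Littlewood maximal function of $f(y)\mathrm E\{U|X=y\}$. We use three standard facts.

- (M1) $\int A_h[U]\,dx=\mathrm EU$ and $|\{M[U]>z\}|\le3\mathrm EU/z$.
- (M2) $\mathrm E\{U\kappa(T)\}\le M[U]\int\kappa$ if $\kappa\ge0$ is even and nonincreasing on $(0,\infty)$.
- (M3) If $0\le U_n\le U$ and $U_n\to0$, then $M[U_n]\to0$ a.e. (Apply (M1) to $\sup_{l\ge n}U_l$.)

Let $n^*$ be the least power of two not smaller than $n$. Our conditions involve three counting functions, all finite by (1):
$$\begin{aligned}J(t)&=\text{the number of distinct pairs }(\nu_n,n^*)\text{ with }\lambda_n\le t,\\ L(t)&=\#\{n\in\{1,2,4,8,\dots\}:\lambda_n\le t\le n\},\\ K(t)&=\#\{n\ge1:\lambda_n\le t\le n\}.\end{aligned}$$

A *weight* is a function $\psi:[0,\infty)\to[e,\infty)$ such that $\log\psi(t)$ is nondecreasing, concave and $o(t)$. The class $\mathcal C_\psi$ consists of all distributions satisfying (1) and
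$$\mathrm E|Y|\psi(c|Y|)<\infty\quad\text{for all }c>0.$$
Examples of weights are $e\log(e+t)$, $e(1+t)^q$ with $q\ge0$, and $\exp(1+t^\beta)$ with $0<\beta<1$.

## 3. Consistency of trigonometric series estimate

Put $\kappa_h(t)=\min(1/h,h/t^2)$, so that $\int\kappa_h=4$.

**LEMMA 1.** *Let $U$ and $h$ be functions of $(X,Y)$, with $\mathrm E|U|\le1$ and $h>0$ where $U\neq0$. For $v>0$ let*
$$G(x)=|\mathrm E\{US_v(T);|T|<h\}|+\mathrm E\{|U|\kappa_h(T)\}.$$
*For $a\ge1$ and $\beta>0$, the set $F=\{|x|\le a:G(x)>\beta,\ M[|U|](x)\le1\}$ has measure at most $C_ae^{-\beta/C_a}$, where $C_a$ depends only on $a$.*

PROOF. Let $Mu$ denote the maximal function of $u$, and let $\mathcal Hu(y)=\sup_{\varepsilon>0}|\int_{|x-y|>\varepsilon}u(x)(x-y)^{-1}dx|$. Let $\chi$ be $1_F$ times the sign of the first expectation in $G$. The measure $\mu(B)=\mathrm E\{|U|;X\in B\}$ is absolutely continuous. By Fubini's theorem,
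$$\beta|F|\le\int\big[\mathcal H(\chi e^{\mathrm iv\cdot})+4M1_F\big]\,d\mu. \tag{4}$$

We use sparse domination (Lacey [14]; see [12], Theorem 2.4). For compactly supported integrable $u$, the function $\mathcal Hu$ is bounded a.e. by an absolute constant times a sum of three functions of the form
$$\sum_{I\in\mathcal S}1_I\,|I|^{-1}\int_I|u|.$$
Here each $\mathcal S$ is a family of intervals from one dyadic grid, and its members $I$ have pairwise disjoint subsets of measure at least $|I|/2$. The same bound for $Mu$ is classical and follows from the Calderón–Zygmund stopping intervals.

It therefore suffices to bound $\sum_{I\in\mathcal S}|F\cap I|\,\mu(I)/|I|$. If $I$ meets $F$, then $\mu(I)\le\min(2|I|,1)$. By the disjointness property and the weak type inequality, the intervals with $|I|\le1$ contribute at most
$$8\int_{|y|\le a+1}M1_F\,dy\le C|F|\log(C_a/|F|).$$
At most $2a+2$ intervals of each dyadic length greater than one meet $F$, so the longer intervals contribute at most $C_a|F|$. If $|F|>0$, (4) now gives $\beta\le C_a+C\log(C_a/|F|)$. ∎

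**THEOREM 1.** *The estimate is weakly consistent under either of the conditions*

(a) $\mathrm E|Y|\log^+J(|Y|)<\infty$,

(b) $\mathrm E\{|Y|\log^+|Y|\,\log^+\log^+\log^+|Y|\}<\infty$.

PROOF. Put $\lambda^*=n^*/\nu$, $h=|Y|/n^*$ and $W=|Y|\min(\nu,1/|T|)$. Then $\{W>n^*\}=\{|Y|>\lambda^*,|T|<h\}$. Define
$$G_n(x)=|\mathrm E\{YS_\nu(T);|Y|>\lambda^*,|T|<h\}|+\mathrm E\{|Y|\kappa_h(T);|Y|>\lambda^*\}.$$
It is enough to show that $G_n\to0$ a.e. Indeed, in that case (M2) and (M3) give
$$\mathrm E\min(W,n^*)^2/n^*\le G_n+4M[\,|Y|\min(|Y|/\lambda^*,1)]\to0\quad\text{a.e.}$$
Delete from $\tilde g_n$ the terms with $W_j>n^*$. The probability that a term is deleted tends to zero, and so does the variance of what remains. By (2), the mean changes by at most $G_n(x)+c(x)\mathrm E\{|Y|;|Y|>\lambda\}$, which also tends to zero.

(a) The function $G_n$ depends only on the pair $(\nu_n,n^*)$. Number the distinct pairs $q=1,2,\dots$ in nondecreasing order of $\lambda^*$, and write $\lambda^*_{(q)}$ and $G_{(q)}$ accordingly. If $|Y|>\lambda^*_{(q)}$, then $J(|Y|)\ge q$. Hence the variables
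$$U_q=Y1\{|Y|>\lambda^*_{(q)}\}\log q$$
are dominated by $|Y|\log^+J(|Y|)$ and tend to zero. So $\mathrm E|U_q|\to0$ and $M[|U_q|]\to0$ a.e.

Fix $\delta>0$ and $a\ge1$, and put $\eta=\delta/(2C_a)$. For large $q$, Lemma 1 applied to $U_q/\eta$ gives
$$|\{|x|\le a:G_{(q)}>\delta,\ M[|U_q|]\le\eta\}|\le C_aq^{-2}.$$
The Borel–Cantelli lemma yields $G_{(q)}\to0$ a.e.

(b) When $|Y|>\lambda^*$, both kernels in $G_n$ are at most $\min(\nu,1/|T|,h/T^2)$. This function increases with $h$, and its integral is $4+2\log(\nu h)$. Let $U_j=2^j|Y|1\{\exp2^{j-1}<|Y|\le\exp2^j\}$, $j\ge1$. By (M2), for large $n$,
$$G_n\le8\sum_{j:\ \exp2^j>\lambda}M[U_j].$$
Condition (b) implies $\sum_j\mathrm EU_j\log j<\infty$, and (M1) gives
$$\int_{-a}^a\min(M[U_j],1)\,dx\le2aj^{-2}+6\,\mathrm EU_j\log j.$$
Thus $\sum_jM[U_j]$ converges a.e., and its tails tend to zero. ∎

**THEOREM 2.** *For every sequence $N(n)$ satisfying (1), there is a pair $(X,Y)$ with $X$ uniform on $Q$, $\mathrm E|Y|<\infty$ and $m=0$ that has the following property. For almost every $x\in Q$, $|\hat m(x)|\to\infty$ in probability along a subsequence depending on $x$.*

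*If $\nu_n\asymp n^\alpha$, $0<\alpha<1$, and $\psi$ is a weight with $\liminf_{t\to\infty}\psi(t)/\log\log t=0$, the pair can be chosen in $\mathcal C_\psi$.*

PROOF. Fix $k\ge2$ and put $B=4^k$. Choose $n_1<\dots<n_k=:H$ such that $\lambda_{n_j}\ge B^2$ and the numbers $v_j=\nu_{n_j}$ satisfy $v_1\ge B$ and $v_{j+1}\ge3v_j$. Let $y_j=-\pi+2\pi j/k$ and
$$u(y)=\prod_{l<j}(1+\cos v_ly)\qquad\text{for }y\in I_j=(y_{j-1},y_j].$$
On $I_j$, the function $u\ge0$ is a combination of exponentials $e^{\mathrm i\omega y}$, with positive coefficients of sum at most $2^k$ and with constant term 1. The frequencies have the form $\omega=\sum\epsilon_lv_l$, $\epsilon_l\in\{0,\pm1\}$. Different choices of $(\epsilon_1,\dots,\epsilon_k)$ give sums at least $B$ apart. In particular $\int_Qu\le8$.

Let $x\in I_j$ be at distance at least $k^{-2}$ from every $y_l$. We make three observations.

- If $|\omega|\ge B$, the integral of $e^{\mathrm i\omega y}/(x-y)$ over an interval or half-line at distance at least $k^{-2}$ from $x$ has modulus at most $2k^2/B$. This follows by integration by parts.
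- As a function of $y\in I_l$, the product $u(y)\sin v_j(x-y)$ has constant term $\frac12\sin v_jx$ if $l>j$, and none if $l\le j$. Its other frequencies have modulus at least $B$.
- The frequencies of $u$ on $I_j$ satisfy $|\omega|<v_j$, and for these $\int_{\mathbb R}e^{\mathrm i\omega y}S_{v_j}(x-y)dy=e^{\mathrm i\omega x}$.

Since $k^32^k/B$ is bounded and $|\varphi_n-S_\nu|\le c(x)$, it follows that
$$\Big|\int_Qu(y)\varphi_{n_j}(x,y)\,dy-u(x)+\frac{\sin v_jx}{2\pi}\log\frac{\pi-x}{y_j-x}\Big|\le c(x), \tag{5}$$
with $c(x)$ independent of $k$.

Carry out this construction for $k=k_r$, $r=1,2,\dots$, obtaining $u_r,B_r,H_r$. Put $c_r=r^3/\log k_r$. Choose the $k_r$ successively so that
$$B_{r+1}>H_r,\qquad c_r\psi(rH_r)\le2^{-r}.$$
For the first assertion take $\psi=e$; then every large $k_r$ will do. For the second, we can arrange $H\le e^{Ck}$. We then take $k_r=\lceil(\log t)^{1/2}\rceil$, where $t$ is large and $\psi(t)/\log\log t$ is sufficiently small.

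Given $X=y$, let $Y$ equal $H_r$ with probability $c_ru_r(y)/H_r$ and $-B_r$ with probability $c_ru_r(y)/B_r$, for $r\ge1$. These probabilities sum to at most one; put the remaining mass at zero. Then $\mathrm E|Y|\psi(c|Y|)\le3\sum_rc_r\psi(cH_r)<\infty$ for all $c$, and $m=0$.

At stage $r$, let $j$ be the index with $x\in I_j$. Exclude the $x$ that lie within $k_r^{-2}$ of a division point, or have $u_r(x)>r^2$, or have $|\sin v_jx|<r^{-2}$. The excluded set has measure $O(r^{-2})$, so almost every $x$ is excluded only finitely often. For such $x$ and $n=n_j$, (5) gives
$$c_r\Big|\int_Qu_r(y)\varphi_n(x,y)\,dy\Big|\ge r/(2\pi)-o(1). \tag{6}$$

Since $n\le H_r$, the probability that the sample contains a response of modulus greater than $B_r$ is at most $\mathrm E\{|Y|;|Y|\ge H_r\}\to0$. We may therefore replace $Y$ by $Y1\{|Y|\le B_r\}$, whose regression function is $-c_ru_r$. The resulting numerator has variance at most $c(x)B_r^2/\lambda_n\le c(x)$. By (6), the modulus of its mean tends to infinity. Finally, $\hat f(x)\to1/(2\pi)$ in probability by the proof of Theorem 1. ∎

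We turn to strong and complete consistency. Fix $x$, $n$ and $b>0$. Let $h_i=2^i/\nu$, and let $\iota$ be the least $i\ge0$ with $|T|\le h_i$. We truncate $Y$ at a level that grows with the distance from $x$. With $\rho=w(x,X)/(2\sup_yw(x,y))$, put
$$Y'=\rho Y1\{|Y|\le b2^{\iota/4}\},\qquad R_n=2|Y|h_\iota^{-1}1\{|Y|>b2^{\iota/4}\},$$
$$Z_n=\max_{l\le n}\sup_{0\le v\le\nu}n^{-1}\Big|\sum_{j\le l}\big(Y'_jS_v(T_j)-\mathrm EY'S_v(T)\big)\Big|.$$
Let $\bar R_n$ be the average of $R_n$ over the first $n$ observations. Then
$$|\tilde g_l(x)-\mathrm E\tilde g_l(x)|\le c(x)(Z_n+\bar R_n+\mathrm ER_n) \tag{7}$$
for $l=n$, and for all $n/2<l\le n$ if $N$ is nondecreasing. Moreover, if $\mathrm EY^2<\infty$,
$$\mathrm ER_n\le\sum_{i\ge0}4A_{h_i}[Y^2]/(b2^{i/4})\le CM[Y^2]/b. \tag{8}$$

**LEMMA 2.** *Let $\theta,\delta>0$, $Y_b=\min(|Y|,b)$ and $U=Y_b(e^{\theta Y_b/\lambda}-1)$. If $\theta\delta\ge1$ and $M[U](x)\le\delta/4$, then, with an absolute constant $C$,*
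$$\mathrm P\{Z_n>13\delta\}\le C\delta^{-1}e^{-\theta\delta/4}\sum_{i\ge0}2^{-i}A_{h_i}[U](x).$$

PROOF. Fix $i$. Let $F_l(v)$ be the centred sum in $Z_n$, including the factor $n^{-1}$, with $Y'$ replaced by $Y'1\{\iota=i\}$. Put $\theta_i=\theta2^{i/4}$. Divide $[0,\nu]$ into $2^i$ intervals of length $1/h_i$. On one such interval $I$, with endpoint $v_0$, we have $\sup_I|F_l|\le|F_l(v_0)|+\int_I|F_l'|$. By Jensen's inequality,
$$\cosh(\theta_i\sup_I|F_l|)\le\frac12\cosh(2\theta_iF_l(v_0))+\frac{h_i}2\int_I\cosh(2\theta_iF'_l(v)/h_i)\,dv. \tag{9}$$

On $\{\iota=i\}$ we have $|S_v(T)|\le1/h_i$, $|\partial_vS_v(T)|\le1$ and $|Y'|\le2^{i/4}Y_b/2$. So each argument of $\cosh$ on the right of (9) is a centred sum of independent copies of a variable $\zeta$ with
$$|\zeta|\le2^{-i/2}(\theta Y_b/\lambda)1\{|T|\le h_i\}.$$
For $0\le a\le1$ and $z\ge0$ we have $e^{az}-1-az\le a^2z(e^z-1)$. Therefore
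$$n\mathrm E(e^{|\zeta|}-1-|\zeta|)\le V_i:=2\theta A_{h_i}[U]\le\theta\delta/2.$$
It follows that the right side of (9), minus one, is a nonnegative submartingale in $l\le n$ with mean at most $e^{V_i}-1$.

Put $a_i=\theta\delta2^{i/8}\ge1$. Doob's inequality, summed over the $2^i$ intervals, gives
$$\mathrm P\Big\{\max_l\sup_v|F_l(v)|>\delta2^{-i/8}\Big\}\le2^i\,\frac{e^{V_i}-1}{\cosh a_i-1}\le12\cdot2^i\theta e^{-a_i/2}A_{h_i}[U].$$
Since $\theta\le a_i/\delta$ and $4^i\le a_i^{16}$, this is at most $C\delta^{-1}e^{-\theta\delta/4}2^{-i}A_{h_i}[U]$. Sum over $i$ and use $\sum_i2^{-i/8}<13$. ∎

**LEMMA 3.** *Let $Y$ be symmetric and independent of $X$. If $\hat m(x)\to0$ almost surely for all $x$ in a set of positive $X$-probability, then $\mathrm E|Y|L(|Y|)<\infty$. If the convergence is almost complete, then $\mathrm E|Y|K(|Y|)<\infty$.*

PROOF. Choose in that set a Lebesgue point $x$ of $f$ at which (2) holds, $f(x)>0$, and $\hat f(x)\to f(x)$ in probability. For $h\ge1/\nu$, the set $\{|t|\le h:|\sin\nu t|\ge1/2\}$ has measure at least $h/2$. Hence, by (2), there is $\beta>0$ such that for large $n$
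$$\mathrm P\{|\varphi_n(x,X)|\ge1/(7h)\}\ge2\beta h,\qquad1/\nu\le h\le1.$$
For $h$ below a fixed $h_0$ this follows from the Lebesgue point property, and for $h\ge h_0$ from monotonicity in $h$.

For $\lambda\le t\le n$, the count $\gamma_n(t)=\#\{n/2<j\le n:t|\varphi_n(x,X_j)|\ge n/7\}$ is therefore binomial with mean at least $\beta t$. Its standard deviation is at most $(\beta\lambda)^{-1/2}$ times its mean. Put
$$\Gamma_n=\int_{[\lambda,n]}\gamma_n(t)\,\mathrm P\{|Y|\in dt\},\qquad q_n=\mathrm E\{|Y|;\lambda\le|Y|\le n\}.$$
Then $\mathrm E\Gamma_n\ge\beta q_n$. By Minkowski's inequality, the standard deviation of $\Gamma_n$ is at most $(\beta\lambda)^{-1/2}\mathrm E\Gamma_n$. So the events
$$\Omega_n=\{\Gamma_n\ge\beta q_n/2,\ 0<\hat f(x)\le2f(x)\}$$
have probability tending to one.

Let $\mathcal F_n$ be generated by all the $X_j$ and by the $Y_j$ with $j\le n/2$. Given $\mathcal F_n$, with probability at least $1-e^{-\Gamma_n}$ some $j\in(n/2,n]$ has $|Y_j\varphi_n(x,X_j)|\ge n/7$. At least one of the two signs of the first such $Y_j$ gives $|\hat g(x)|\ge1/7$. Thus
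$$\mathrm P\{|\hat m(x)|\ge1/(14f(x))\mid\mathcal F_n\}\ge z_n1_{\Omega_n},\qquad z_n=(1-e^{-\beta q_n/2})/2. \tag{10}$$
Almost complete convergence now gives $\sum z_n<\infty$, hence $\mathrm E|Y|K(|Y|)=\sum q_n<\infty$.

In the almost sure case, let $n$ run through the powers of two. The event in (10) belongs to $\mathcal F_{2n}$. Lévy's conditional Borel–Cantelli lemma shows that $\sum z_n1_{\Omega_n}<\infty$ almost surely. Choose $C$ so that this sum is at most $C$ with probability at least $1/2$. Integrating over that event gives $\sum z_n(\mathrm P\Omega_n-1/2)^+\le C$. Hence $\sum z_n<\infty$, and $\mathrm E|Y|L(|Y|)=\sum q_n<\infty$. ∎

**THEOREM 3.** *Let $\psi$ be a weight.*

(a) *Let $N(n)$ be nondecreasing. The estimate is strongly consistent for every distribution in $\mathcal C_\psi$ if and only if $L(t)\le C\psi(Ct)$ for some $C$ and all $t>0$.*

(b) *The estimate is completely consistent for every distribution in $\mathcal C_\psi$ if and only if $K(t)\le C\psi(Ct)$ for some $C$ and all $t>0$.*

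PROOF. In case (a), let $\mathcal N$ be the set of powers of two and $\Lambda=L$. In case (b), let $\mathcal N$ be the set of positive integers and $\Lambda=K$.

*Necessity.* The function $\Lambda$ is bounded on bounded sets. If the condition fails, there are therefore $1\le t_1<t_2<\cdots$ with $\Lambda(t_r)>2^r\psi(2^rt_r)$. Let $X$ be uniform on $Q$. Let $Y$ be symmetric and independent of $X$, with
$$\mathrm P\{|Y|=t_r\}=2^{-r}/(t_r\psi(2^rt_r))$$
and the remaining mass at zero. This distribution is in $\mathcal C_\psi$, but $\mathrm E|Y|\Lambda(|Y|)=\infty$. By Lemma 3, consistency fails.

*Sufficiency.* Replacing $\psi$ by $C\psi(C\,\cdot)$ with $C\ge1$ does not change the class, so assume $\Lambda\le\psi$. Since $\nu\ge3$,
$$\#\{n\in\mathcal N:z/2<\lambda_n\le z\}\le\psi(z),\qquad z>0. \tag{11}$$
In case (b), $K(z)$ counts every integer in $[z,3z]$. So in that case $\psi(z)\ge z$ and $\mathrm EY^2<\infty$.

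Fix $0<\delta<1$ and set
$$\varepsilon=\delta/8,\qquad b=\varepsilon\lambda,\qquad\theta=\varepsilon^{-1}\log\psi(2\lambda),\qquad t=|Y|/\varepsilon.$$
We bound the three terms in (7) along $\mathcal N$.

*Step 1: the term $Z_n$.* Here $\theta\delta\ge8$ and $e^{-\theta\delta/4}=\psi(2\lambda)^{-2}$. The variable of Lemma 2 is
$$U_n=\varepsilon\min(t,\lambda)\big(\psi(2\lambda)^{\min(t/\lambda,1)}-1\big).$$
Concavity and monotonicity of $\log\psi$ give $U_n\le|Y|\psi(2t)$. Also $U_n\to0$, because $\log\psi(z)=o(z)$. By (M3), for almost every $x$, Lemma 2 applies for all large $n$.

By convexity of the exponential function, $U_n\le|Y|\min(\lambda/t,t/\lambda)\psi(2\lambda)$. Group the indices according to $2^{j-1}t<\lambda_n\le2^jt$, $j\in\mathbb Z$. Then (11) gives
$$\sum_{n\in\mathcal N}\psi(2\lambda_n)^{-2}U_n\le|Y|\sum_j2^{1-|j|}=6|Y|.$$
By (M1), the sum over $\mathcal N$ of the bounds in Lemma 2 is integrable in $x$. Hence $\sum_{\mathcal N}\mathrm P\{Z_n>13\delta\}<\infty$ a.e.

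*Step 2: $\mathrm ER_n\to0$ a.e.* In case (b) this follows from (8). In case (a), fix $(X,Y)$ with $Y\ne0$. Call a number $h$ *active* if $h=2^i/\nu_n$ for some $i\ge0$ and $n=2^k$ with $t>\lambda_n2^{i/4}$. Then
$$\sup_{n\in\mathcal N}R_n\le2|Y|\sup_{h\ \mathrm{active}}h^{-1}1\{|T|\le h\}. \tag{12}$$

Let $\tau=\log_2t$, and let $\mathcal K$ be the set of integers $l\ge0$ for which $2^l$ is counted by $L(t)$. For an active $h\le1$, put $d=\log_2(t/\lambda_n)$ and $\sigma=\log_2(t/h)=k+d-i$. Since $0\le i<4d$,
$$\sigma\ge\tau,\qquad k-3d\le\sigma\le k+d.$$
As $N$ is nondecreasing, $\lambda_{2^l}\le2^{l-k}\lambda_{2^k}$ for $l\ge k$. So every integer in $[\max(k,\tau),k+d]$ belongs to $\mathcal K$. There are two cases.

- If $k<\tau$, then $\tau\le\sigma\le\tau+L(t)+1$.
- If $k\ge\tau$, then $k$ lies in a maximal block of $r>d$ consecutive elements of $\mathcal K$, and $\sigma$ is within $3r$ of this block.

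The block sizes add up to $L(t)$. Hence all the values of $\sigma$ are covered by $8L(t)+1$ unit intervals. Each unit interval contributes at most 4 to the integral in $x$ of the supremum on the right of (12). The active $h>1$ contribute at most 1 pointwise. Therefore
$$\int_{-a}^a\sup_{n\in\mathcal N}R_n\,dx\le C_a|Y|\psi(t).$$
Taking expectations, $\mathrm E\sup_{\mathcal N}R_n<\infty$ for almost every $x$. Since $R_n=0$ when $\lambda_n\ge t$, dominated convergence gives $\mathrm ER_n\to0$.

*Step 3: the term $\bar R_n$.* When $\mathrm ER_n\le\delta$, truncation at $n$ and Chebyshev's inequality give
$$\mathrm P\{\bar R_n>2\delta\}\le2\delta^{-2}\,\mathrm E\min(R_n,n)^2/n.$$
Since $R_n\le2|Y||T|^{-1}1\{\lambda_n<t\}$,
$$\sum_{n\in\mathcal N}\int_{-a}^a\frac{\min(R_n,n)^2}{n}\,dx\le\sum_{n\in\mathcal N,\ \lambda_n<t}\min(8|Y|,2an)\le8|Y|\psi(t)+2a\sum_{n\in\mathcal N,\ n<t}n.$$
The last sum is at most $2t$ in case (a) and at most $t^2$ in case (b). The right side thus has finite expectation. Together with Step 2, this gives $\sum_{\mathcal N}\mathrm P\{\bar R_n>2\delta\}<\infty$ a.e.

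Insert the three steps in (7), using the Borel–Cantelli lemma in case (a). Letting $\delta$ tend to zero along a sequence proves sufficiency. ∎

**COROLLARY 1.** *Let $\nu_n\asymp n^\alpha$, $0<\alpha<1$.*

(a) *The condition $\mathrm E|Y|\log^+|Y|<\infty$ implies weak consistency. If every $N(n)$ is a power of two, then $\mathrm E|Y|\log^+\log^+|Y|<\infty$ suffices, and weak consistency holds throughout $\mathcal C_\psi$ if and only if $\liminf\psi(t)/\log\log t>0$.*

(b) *If $N(n)$ is nondecreasing, $\mathrm E|Y|\log^+|Y|<\infty$ implies strong consistency.*

(c) *The condition $\mathrm E|Y|^{(2-\alpha)/(1-\alpha)}<\infty$ implies complete consistency.*

*The moment conditions in* (b) *and* (c) *are also necessary for each distribution of the form $Y=m(X)+\xi$, where $m$ is bounded and $\xi$ is independent of $X$.*

PROOF. As $t\to\infty$, $L(t)\asymp\log t$, $K(t)\asymp t^{1/(1-\alpha)}$ and $J(t)=O(t^{1/(1-\alpha)})$. If the orders are powers of two, $J(t)=O(\log^2t)$. Theorems 1–3 give (a)–(c).

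For the last assertion, form a second estimate from the same $X_j$ and independent copies $\xi'_j$ of the errors. The difference of the two estimates is the estimate for the response $\xi-\xi'$. Lemma 3 gives the moment condition for $\xi-\xi'$, and Fubini's theorem gives it for $\xi$. ∎

**COROLLARY 2.** *In the statements on strong consistency, let $N(n)$ be nondecreasing.*

(a) *Let $q>1$. Strong consistency holds for all distributions with $\mathrm E|Y|^q<\infty$ if and only if $L(t)=O(t^{q-1})$. In particular, it holds if $\mathrm EY^2<\infty$ and $\nu_n=O(n/\log n)$.*

(b) *Let $Y$ be bounded. Strong consistency holds if $\lambda_n/\log\log n\to\infty$. Complete consistency holds if $\sum_ne^{-\beta\lambda_n}<\infty$ for all $\beta>0$, which is the condition of* [6].

PROOF. For (a), take $\psi(t)=e(1+t)^{q-1}$. In (b), the relevant counting function is at most $C_\beta e^{\beta t}$ for every $\beta>0$, with $C_\beta\ge e$. The infimum of these bounds over $\beta$ is a weight, and Theorem 3 applies. ∎

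## 4. Convergence rate for trigonometric series estimate

Let $f_k$ and $g_k$ be the Fourier coefficients of $f$ and $g$. For a real $s>0$, assume
$$\sum_k|k|^{2s}(|f_k|^2+|g_k|^2)<\infty. \tag{13}$$
For integer $s$, this follows from the boundary conditions and the square integrable $s$th derivatives used in [6]. We say that a sequence is $O(\varepsilon_n)$ almost completely if, for some $C$, the probabilities that its modulus exceeds $C\varepsilon_n$ are summable.

**THEOREM 4.** *Assume (13), $\mathrm EY^2<\infty$ and $\nu_n\asymp(n/\ell_n)^{1/(2s+1)}$. At almost every $x$ with $f(x)>0$,*
$$|\hat m(x)-m(x)|=O\big((\ell_n/n)^{s/(2s+1)}\big)$$

(a) *in probability, if $\ell_n=1$;*

(b) *almost surely, if $\ell_n=\log\log n$ and $N(n)$ is nondecreasing;*

(c) *almost completely, if $\ell_n=\log n$ and $Y$ is bounded.*

PROOF. By Carleson's theorem, $\sum_{k\ge1}k^s(g_ke^{\mathrm ikx}+g_{-k}e^{-\mathrm ikx})$ converges a.e. Summation by parts and (3) give
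$$\mathrm E\hat g(x)-g(x)=o(\nu^{-s})\quad\text{a.e.} \tag{14}$$

Take $b=b_n=(\lambda_n/\ell_n)^{1/2}\asymp\nu^s$, so that the asserted rate is $1/b_n$. In Lemma 2 let $\theta=\ell_nb$ and $\delta=B/b$, where $B\ge8\max(1,M[Y^2](x))$. Then $\theta b/\lambda=1$ and $U\le2Y^2/b$. Hence, for large $n$,
$$\mathrm P\{Z_n>13B/b_n\}\le Ce^{-B\ell_n/4}. \tag{15}$$

In case (a), (7), (8), (15) and Markov's inequality give $\tilde g_n-\mathrm E\tilde g_n=O(1/b_n)$ in probability. In case (c), $R_n=0$ for large $n$, and (15) is summable.

In case (b), (15) is summable over $n=2^k$. Along these $n$, the sum of those $b_n$ that are smaller than $z$ is at most $Cz$. Therefore
$$\sum_{n=2^k}b_n\int R_n\,dx\le4|Y|\sum_{i\ge0}\ \sum_{n=2^k:\ b_n<|Y|2^{-i/4}}b_n\le CY^2.$$
So $\sum_{n=2^k}b_n\mathrm ER_n<\infty$ for almost every $x$, and $b_n(\bar R_n+\mathrm ER_n)\to0$ almost surely along $n=2^k$. Now (7) gives the rate for all sample sizes.

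The same bounds hold for $\hat f$, and hence for the ratio where $f(x)>0$. ∎

## 5. Hermite series estimate

Now let $X$ be real valued, let $e_0,e_1,\dots$ be the orthonormal Hermite functions, and let $\varphi_n(x,y)=\sum_{k\le N}e_k(x)e_k(y)$. Recall that $\nu=(2N+1)^{1/2}$. The next lemma is a form of the classical equiconvergence theorem; compare Muckenhoupt [15].

**LEMMA 4.** *For every $x$, the function $r_n(x,y)=\varphi_n(x,y)-S_\nu(x-y)$ tends to zero uniformly in $y\in\mathbb R$ and in $L_2(dy)$.*

PROOF. Let $2\mu=(2N+1)^{1/2}+(2N+3)^{1/2}$. By Sansone [17], as quoted in [6], $\varphi_n(x,y)=S_\mu(x-y)+O(1/\mu)$ uniformly on bounded sets. Since $|S_\mu-S_\nu|\le|\mu-\nu|/\pi$, we get $r_n\to0$ locally uniformly.

The estimates of Askey and Wainger [1] give $|e_k(y)|\le C(k^{1/3}+|y^2-2k-1|)^{-1/4}$ for $k\ge1$. Treating $y^2\le k$ and $y^2>k$ separately, we obtain $|e_k(y)|\le Ck^{-1/4}(1+|y|)^{1/3}$. By the Christoffel–Darboux formula, for $|y|\ge2|x|+1$,
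$$|\varphi_n(x,y)|=\Big(\frac{N+1}2\Big)^{1/2}\frac{|e_{N+1}(x)e_N(y)-e_N(x)e_{N+1}(y)|}{|x-y|}\le c(x)|y|^{-2/3}.$$
Thus $|r_n(x,y)|\le c(x)(1+|y|)^{-2/3}$ for all $y$, and both assertions follow. ∎

**THEOREM 5.** *Theorems 1–3 and Corollaries 1 and 2 hold for the Hermite series estimate.*

PROOF. Lemma 4 gives (2) with $w=1$. The Carleson–Hunt theorem for Fourier integrals states that $\int S_\nu(x-y)u(y)dy\to u(x)$ a.e. for $u\in L_p$, $1<p<\infty$. By Lemma 4, the Hermite series of $u$ therefore converges to $u$ a.e. if $u\in L_1\cap L_p$ or $u\in L_2$. This gives (3). The proofs in Section 3 used no other property of the kernel. ∎

## 6. Convergence rate for Hermite series estimate

Let $f,g\in L_2$ have Hermite coefficients $f_k,g_k$, and assume that for some $s>0$
$$\sum_kk^s(f_k^2+g_k^2)<\infty. \tag{16}$$
By the inequality of Walter [20], quoted as (20) and (21) in [6], this holds under the assumptions of Theorems 7 and 8 of [6].

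**THEOREM 6.** *Theorem 4 holds for the Hermite series estimate with (16) in place of (13). The orders are now $N(n)\asymp(n/\ell_n)^{2/(2s+1)}$.*

PROOF. The series $\sum k^{s/2}g_ke_k(x)$ is the Hermite series of a function in $L_2$, so it converges a.e. Summation by parts gives a bias $o(N^{-s/2})$, which is (14). The bounds on $\tilde g_n-\mathrm E\tilde g_n$ are unchanged.

It remains to bound the centred average of $Y_jr_n(x,X_j)$, where $|r_n|\le c(x)$. Replace $Y_j$ by $Y_j1\{|Y_j|\le n^{1/2}\}$. Since $\mathrm EY^2<\infty$, almost surely this changes no term for large $n$; for bounded $Y$ it changes none from a fixed $n$ on. The mean changes by $O(n^{-1/2})=O(1/b_n)$. By Bernstein's inequality, the truncated centred average exceeds $1/b_n$ in modulus with probability at most $2\exp(-n^{1/2}/(c(x)b_n))$. This is summable, because $n^{1/2}/b_n=(\nu_n\ell_n)^{1/2}$ grows at least like a positive power of $n$. ∎

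## 7. Conclusion

Under (1), Theorems 3 and 5 decide complete consistency on every class $\mathcal C_\psi$. They also decide strong consistency when the orders are nondecreasing. The assumption $f,g\in L_p$ enters these results only through (3), so any other condition ensuring that the two expansions converge almost everywhere to $f$ and $g$ can replace it.

For weak consistency, a first moment is never enough, and the condition of Theorem 1(b) is always enough. We have found the exact condition only when $\nu_n\asymp n^\alpha$ and the orders are powers of two. For $N(n)=\lfloor n^\alpha\rfloor$, $0<\alpha<1$, our results leave a gap between the weights $\log\log t$ and $\log t$. The proof of Theorem 2 suggests that closing it involves the almost everywhere growth of the Fourier sums of integrable functions; see Gabdullin [4] for recent progress on that problem.
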